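\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amsthm,amssymb,booktabs,xcolor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\minEfx}{\textsc{minCost-EFx Allocation}}
\newcommand{\listeq}{\textsc{List Equation}}
\newcommand{\problemdef}[4]{\begin{problem}\colorbox{gray!17}{\textsc{#1}}\\
\textbf{Input:} #2\\ \textbf{#3:} #4\end{problem}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1:}}

\title{Minimum-Cost EFx Allocations\\ with Cost Factors and Few Item Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

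\begin{document}
\maketitle

\begin{abstract}
Supplies that must be shared fairly and delivered cheaply often come in a few
standard sizes. We ask how much this helps in finding a cheapest allocation that
is envy-free up to any item (EFx). In our setting, $n$ agents share an additive
valuation, each agent has her own cost per unit of value, and the $m$ items take
$\beta$ distinct values. Deltl solved this problem in $\Oh(n^2m^{3\beta})$ time.
We prove that, with values encoded in binary, the problem is $W[1]$-hard in
$\beta$, and that under the Exponential Time Hypothesis the exponent must be
linear in $\beta$. This separates it from bin packing, which is fixed-parameter
tractable in the number of item sizes. If the item multiplicities and cost
factors are also in binary, the problem is NP-hard with $14$ item types. On the
positive side, when the items are listed individually, we compute an exact EFx
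allocation of cost at most $1+\eps$ times the optimum in
$f(\beta,\eps)\cdot|I|^{\Oh(1)}$ time, where $|I|$ is the input length. Without
a bound on $\beta$, every ratio below $4/3$ is known to be NP-hard.
\end{abstract}

\section{Introduction}

A relief agency may serve hundreds of villages from a warehouse that stocks only
a few kinds of packages. Some villages are much harder to reach than others. The
agency would like to send them less, but only as far as fairness permits.

Deltl~\cite{Deltl} formalized this task as \minEfx: among the allocations that
are \emph{envy-free up to any item (EFx)}, find one of least cost. In her
restricted cost model, each agent pays a personal factor times the value of her
bundle. Even this model is NP-hard to approximate within any ratio below $4/3$.
However, if there are only $\beta$ item types, she solves it in
$\Oh(n^2m^{3\beta})$ time by dynamic programming.

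\emph{Does $\beta$ belong in the exponent?} There are good reasons to expect
that it does not. Once the value of the poorest bundle is fixed, all agents
choose from the same set of admissible bundles, as the bins do in bin packing.
The cost factors have no influence on this set. Moreover, once the bundle values
in use are fixed, the cost is convex in the numbers of agents receiving each
value. Bin packing with few sizes and convex integer minimization in few
variables are both fixed-parameter tractable. We show that \minEfx{}
nevertheless is not, unless $\mathrm{FPT}=W[1]$, and that an arbitrarily small
loss in cost restores tractability with no loss in fairness.

\subsection{Related work}

EFx is due to Caragiannis et al.~\cite{CKMPSW}. Plaut and Roughgarden~\cite{PR}
proved that it can always be achieved under identical valuations.
Deltl~\cite{Deltl} showed that minimizing its cost is $W[1]$-hard in the number
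of agents. Her reductions use an unbounded number of item types, and we know of
no earlier lower bound in terms of $\beta$. Bredereck et al.~\cite{BKKN} gave
fixed-parameter algorithms for fair allocation with few item types, with the
number of agents as part of the parameter. Nguyen and Elbassioni~\cite{NE}
showed that maximizing Nash welfare is NP-hard with three item types when
valuations differ between agents.

Few item types have been studied most thoroughly in packing and scheduling.
Goemans and Rothvoss~\cite{GR} solved bin packing with a fixed number of sizes
in polynomial time, even for binary multiplicities. Koana and Kumabe~\cite{KK}
recently proved fixed-parameter tractability, and Jansen et al.~\cite{JOS} gave
a constructive algorithm that handles convex costs. The closest hardness results
are those of Kouteck\'y and Zink~\cite{KZ}. They showed that makespan
minimization on machines of different speeds is $W[1]$-hard in the number of job
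types, and NP-hard with six types and binary multiplicities. Their reductions
store the input in the capacities of the individual machines. Our agents have no
individual capacities, so a different mechanism is needed.

We borrow several ideas. Letting an agent of cost zero push up the value owed to
everyone else comes from~\cite{Deltl}. Packing linear equations into the digits
of item sizes is a standard device; see~\cite{JOP} for a recent use. Encoding
tuples by Chinese remaindering goes back at least to Stockmeyer and
Meyer~\cite{SM}. In Section~\ref{sec:np} we adapt the method of Nguyen and
Pak~\cite{NP} for storing residues in a continued fraction. Our algorithms
combine~\cite{GR} with coefficient reduction~\cite{FT}, as was done
in~\cite{KZ}.

\subsection{Our Contributions}

Throughout, \minEfx{} refers to the following version with cost factors.

\problemdef{minCost-EFx Allocation}
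{A set $M$ of $m$ items, an additive valuation $v\colon\mathcal P(M)\to\NN$, and
agents $a_1,\dots,a_n$ with cost factors $\alpha_1,\dots,\alpha_n\in\NN$.}
{Find}{An EFx allocation $(X_1,\dots,X_n)$ minimizing $\sum_j\alpha_j\,v(X_j)$.}

Our main result is that, with values in binary, the problem is $W[1]$-hard in
$\beta$, and that under the Exponential Time Hypothesis (ETH) the exponent
$3\beta$ is optimal up to a constant factor (Theorem~\ref{thm:main}). The proof
exploits the fact that the value of the poorest bundle is chosen by the
allocation. We force many agents to attain this value exactly, so that they all
copy its digits, and adding up the copies lets us square each digit. The squares
cancel the curvature of the convex cost. What remains is an arbitrary lookup
table, stored in the cost factors.

The same framework shows that, when multiplicities are encoded in binary as
well, the problem is NP-hard with $14$ item types (Theorem~\ref{thm:np}).

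We then give an approximation scheme whose output is exactly EFx
(Theorem~\ref{thm:approx}). It is fixed-parameter tractable in $\beta+1/\eps$
for listed items, and polynomial for fixed $\beta$ and $\eps$ with binary
multiplicities. Finally, we record two exactly solvable cases in which the
number $\tau$ of distinct cost factors is small (Theorem~\ref{thm:few}).
Table~\ref{tab} summarizes the results. Statements marked $\star$ are proved in
the appendix.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lcc@{}}
\toprule
& Items listed & Multiplicities in binary\\
\midrule
Exact & $W[1]$-hard in $\beta$; & NP-hard for $\beta\le14$\\
& no $f(\beta)|I|^{o(\beta)}$ time under ETH & \\
\addlinespace[3pt]
Ratio $1+\eps$ & FPT in $\beta+1/\eps$ & polynomial for fixed $\beta,\eps$\\
\addlinespace[3pt]
Exact, few cost factors & FPT in $\beta+\tau$ for unary values &
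polynomial for fixed $\beta,\tau$\\
\bottomrule
\end{tabular}
\caption{Our results for identical additive valuations with $\beta$ item types
and $\tau$ distinct cost factors. Numbers are in binary unless stated otherwise.}
\label{tab}
\end{table}

\section{Preliminaries}

We let $\NN$ include $0$. Two items have the same \emph{type} if they have the
same value. The \emph{count vector} of a bundle records how many items of each
type it contains. An \emph{allocation} is a partition of all items into $n$
possibly empty bundles, one per agent. Agents are always listed one by one. So
are the items, unless we speak of \emph{binary multiplicities}, in which case
$M$ is given by its count vector. We write $|I|$ for the input length. The
decision version asks for an EFx allocation whose cost is within a given budget.

\smallskip\noindent\emph{Fairness.}
Put $v^-(X)=v(X)-\min_{x\in X}v(x)$ and $v^-(\emptyset)=0$. An allocation is EFx
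if $v^-(X_i)\le v(X_j)$ for all $i,j$. We use the following restatement.

\begin{observation}\label{obs}
An allocation is EFx if and only if it has a \emph{threshold}, that is, a number
$t$ with $v^-(X_j)\le t\le v(X_j)$ for all $j$. In that case $\min_jv(X_j)$ is a
threshold.
\end{observation}

Permuting the bundles preserves EFx, and the cheapest permutation gives more
valuable bundles to agents with smaller factors. Number the types
$1,\dots,\beta$. An \emph{$i$-bundle} is a bundle whose least valuable item has
type $i$, and the $0$-bundle is the empty bundle. Being an $i$-bundle is
expressed by linear inequalities in the count vector, and $v^-$ is an affine
function on $i$-bundles.

\smallskip\noindent\emph{Parameterized complexity.}
We refer to Cygan et al.~\cite{Cygan} for the classes FPT and $W[1]$. By the
sparsification lemma~\cite{IPZ}, ETH implies that for some $c_0>0$ no algorithm
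decides \textsc{3-Sat} with $r$ clauses in $\Oh(2^{c_0r})$ time.

\section{Arbitrary Cost Factors}

We first show that few item types suffice to give the agents different roles and
to impose linear constraints on their bundles. Both lower bounds are derived
from this. We then turn to approximation.

\subsection{Role Programs}

\begin{definition}
A \emph{role program} has a bound $U\ge1$ and $R\ge2$ \emph{roles}
$0,\dots,R-1$. Role $\rho$ has $n_\rho\ge1$ \emph{players}, its own vector
$\mathbf x_\rho$ of variables, a system $A_\rho\mathbf x_\rho=\mathbf b_\rho$,
and an affine function of $\mathbf x_\rho$ called the \emph{score}. Role $0$ has
a single player, the \emph{leader}, and $q$ is the number of other players. The
program also has \emph{links}, each of which specifies one affine function of
$\mathbf x_\rho$ for every role $\rho$, and a list of \emph{weights}
$\gamma_1\ge\dots\ge\gamma_q\ge0$. All data are integers. We put
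$H=1+\sum_j\gamma_j$.

An \emph{option} of role $\rho$ is a solution of its system over $\NN$ with
$\|\mathbf x_\rho\|_1\le U$. In a \emph{play}, every player picks an option of
her role. The play is \emph{valid} if
\begin{itemize}
\item for every link, the function values of all players sum to zero, and
\item no player has a smaller score than the leader.
\end{itemize}
If the leader scores $\sigma_0$ and the others score
$\sigma_1\le\dots\le\sigma_q$, the \emph{price} of the play is
$\sum_{j=1}^q\gamma_j\sigma_j-H\sigma_0$.
\end{definition}

\begin{lemma}\label{lem:sim}
Let a role program with $d$ variables in total, $R$ roles and $\ell$ links be
given, together with an integer $\Theta$. In polynomial time one can compute a
budget and an instance of \minEfx{} with binary multiplicities such that:
\begin{enumerate}
\item some EFx allocation is within the budget if and only if some valid play
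has price at most $\Theta$;
\item there are at most $d+2R+2\ell+2$ item types, all of positive value, and
$q+2$ agents, all with cost factor at most $2H$;
\item the number of items is polynomial in $q$, $d$, $\ell$, $U$ and the largest
absolute value of a coefficient in a link.
\end{enumerate}
\end{lemma}

\begin{proof}
Each player will be an agent, and one more agent will collect the unused items.
All items will have nearly the same value. The leader receives one item more
than the others, so that EFx compares her score with theirs.

\step{Construction}
Let $L$ be $U+1$ times the largest absolute value of a coefficient in a link,
constant terms included, or $L=1$ if all of them are zero. We create the
following \emph{regular} items.
\begin{itemize}
\item For each role $\rho$, a \emph{token} type $e_\rho$ with $n_\rho$ copies.
\item For each role $\rho$, one type per variable and a slack type $f_\rho$,
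with $n_\rho U$ copies each.
\item For each link $\lambda$, types $g_\lambda^+$ and $g_\lambda^-$ with
$(q+1)L$ copies each.
\end{itemize}
We use the same symbols for the entries of a count vector $\mathbf z$ of regular
items. Let $\lambda(\mathbf z)$ be the sum over all roles of the functions
specified by link $\lambda$, with the constant term for role $\rho$ multiplied
by $e_\rho$. Define $p(\mathbf z)$ from the scores in the same way. Both are
linear in $\mathbf z$. Consider the equations
\begin{equation}\label{eq:system}
\sum_\rho e_\rho=1,\qquad
A_\rho\mathbf x_\rho=e_\rho\mathbf b_\rho,\qquad
\|\mathbf x_\rho\|_1+f_\rho=Ue_\rho,\qquad
g_\lambda^\pm=L\pm\lambda(\mathbf z)
\end{equation}
for all $\rho$ and $\lambda$. Their solutions over $\NN$ correspond bijectively
to the pairs of a role and one of its options, and $p$ gives the score of that
option. Every solution also satisfies
\begin{equation}\label{eq:sign}
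\|\mathbf x_0\|_1+f_0+Ue_0
+\sum_{\rho\ge1}\bigl(3\|\mathbf x_\rho\|_1+3f_\rho-Ue_\rho\bigr)
+\sum_\lambda(g_\lambda^++g_\lambda^-)=2U+2L\ell.
\end{equation}

List all these equations as $\mathbf c_i\cdot\mathbf z=\theta_i$ for
$i=0,\dots,r$, with \eqref{eq:sign} last. Choose an integer $B$ that exceeds the
absolute value of every entry of every $\mathbf c_i$, and that exceeds
$|\mathbf c_i\cdot\mathbf z-\theta_i|$ for every $i$ and every set of regular
items. Put $u(\mathbf z)=\sum_iB^i\,\mathbf c_i\cdot\mathbf z$ and
$\theta=\sum_iB^i\theta_i$, and regard $u$ and $p$ as additive functions on
items. A sum $\sum_iB^id_i$ with integers $|d_i|<B$ has the sign of its last
nonzero term. Hence:
\begin{itemize}
\item[(P1)] A set $X$ of regular items has $u(X)=\theta$ if and only if it
solves \eqref{eq:system}.
\item[(P2)] Tokens of roles $\rho\ge1$ have $u\le-1$. All other regular items
have $u\ge1$.
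\end{itemize}

Let $n=q+2$, and let $\Pi=1+\sum_x|p(x)|$, summed over the regular items. Add an
item $x^*$ with $p(x^*)=2\Pi$, and choose $u(x^*)$ so that the total of $u$
becomes $n\theta$. Let $K$ be the number of items so far. Add \emph{fillers}
with $u=p=0$ until there are $nK+1$ items. Every set $X$ of items satisfies
\begin{equation}\label{eq:p}
|p(X)|<\Pi\ \text{ if }x^*\notin X,\qquad
\Pi<p(X)<3\Pi\ \text{ if }x^*\in X.
\end{equation}
Define the values by
\[
W=|\Theta|+5\Pi,\qquad \delta(x)=Wu(x)+p(x),\qquad
C=1+\sum_{x\in M}|\delta(x)|,\qquad v(x)=C+\delta(x).
\]
The agents are $a_0,\dots,a_{q+1}$. Their factors are $\alpha_0=0$,
$\alpha_j=H+\gamma_j$ for $1\le j\le q$, and $\alpha_{q+1}=H$. The budget is
$\kappa+\Theta$, where $\kappa=(KC+W\theta)\sum_j\alpha_j+Hp(M)$. All numbers
have polynomially many bits, and claims 2 and 3 hold by construction.

\step{Correctness}
By the choice of $C$, of two disjoint sets of different cardinalities the larger
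is strictly more valuable. So in an EFx allocation the cardinalities differ by
at most one. This means that the most valuable bundle has $K+1$ items and all
others have $K$.

Consider any allocation with $|X_0|=K+1$ and $|X_j|=K$ for $j\ge1$. Put
\[
\eta_j=\delta(X_j)-W\theta=W\bigl(u(X_j)-\theta\bigr)+p(X_j),\qquad
\mu=-\min_{x\in X_0}\delta(x).
\]
Only $K$ items are not fillers, so $X_0$ contains a filler and $\mu\ge0$. The
EFx conditions towards $X_1,\dots,X_{q+1}$ hold by cardinality. As
$v^-(X_0)=KC+\delta(X_0)+\mu$, the allocation is EFx if and only if
\begin{equation}\label{eq:efx}
\eta_0+\mu\le\eta_j\qquad\text{for all }j\ge1.
\end{equation}
Since $\sum_{j\ge0}\eta_j=p(M)$, its cost is
\begin{equation}\label{eq:cost}
\kappa+\sum_{j=1}^q\gamma_j\eta_j-H\eta_0
=\kappa+\sum_{j=1}^q\gamma_j(\eta_j-\eta_0)-\eta_0.
\end{equation}

($\Leftarrow$) Take a valid play of price at most $\Theta$. Give the leader
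number $0$, and number the other players by nondecreasing score. For $j\le q$,
give $a_j$ the regular items that encode the option of player $j$. There are
enough copies; for the types $g_\lambda^\pm$ this is because the links hold.
Give $x^*$ and all remaining regular items to $a_{q+1}$. Add fillers to reach
the cardinalities above.

We have $u(X_j)=\theta$ for $j\le q$, and hence also for $j=q+1$. Thus
$\eta_j=\sigma_j$ for $j\le q$, and $\eta_{q+1}>\eta_0$ by \eqref{eq:p}. By
(P2), the regular items in $X_0$ have $\delta>W-\Pi>0$, so $\mu=0$. Therefore
\eqref{eq:efx} holds, and by \eqref{eq:cost} the cost is $\kappa$ plus the
price.

($\Rightarrow$) Take an EFx allocation within the budget. After permuting the
bundles, we may assume that $v(X_1)\le\dots\le v(X_{q+1})\le v(X_0)$. Then
$|X_0|=K+1$, and \eqref{eq:efx} and \eqref{eq:cost} give
\[
-\Theta\le\eta_0\le\eta_1\le\dots\le\eta_{q+1}.
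\]
A bundle with $u(X_j)<\theta$ would have $\eta_j<-W+3\Pi<-|\Theta|$. So
$u(X_j)\ge\theta$ for all $j$, and $u(M)=n\theta$ forces equality throughout.
Hence $\eta_j=p(X_j)$, and \eqref{eq:p} shows that $x^*\in X_{q+1}$.

By (P1), each of $X_0,\dots,X_q$ encodes a role and an option, and thus holds
one token. There are $q+1$ tokens, so role $\rho$ occurs exactly $n_\rho$ times.
A token of a role $\rho\ge1$ has $\delta<-W+\Pi\le-4\Pi$, whereas
$\mu\le\eta_1-\eta_0<2\Pi$. So no such token lies in $X_0$, and $X_0$ encodes
the leader. The supplies of $g_\lambda^+$ and $g_\lambda^-$ give
$\pm\sum_{j\le q}\lambda(X_j)\le0$, so every link holds. We have found a valid
play with scores $\eta_0\le\dots\le\eta_q$. By \eqref{eq:cost}, its price is at
most $\Theta$.
\end{proof}

\subsection{Parameterized Complexity}

\begin{theorem}\label{thm:main}
With items listed and values in binary, \minEfx{} is $W[1]$-hard parameterized
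by the number $\beta$ of item types. Assuming ETH, there is a constant $c_1>0$
such that, for every sufficiently large fixed $\beta$, the instances with at
most $\beta$ types cannot be solved in $\Oh(|I|^{c_1\beta})$ time. In
particular, ETH excludes running time $f(\beta)\cdot|I|^{o(\beta)}$ for every
function $f$. These statements hold even if all values are positive and the cost
factors are in unary.
\end{theorem}

We reduce from the following problem.

\problemdef{List Equation}
{An integer $N\ge1$ in unary, sets $S_1,\dots,S_k\subseteq\{0,\dots,N\}$, and
integers $b_0,\dots,b_k$ in binary.}
{Question}{Are there $y_1\in S_1,\dots,y_k\in S_k$ with $\sum_{i=1}^kb_iy_i=b_0$?}

By Chinese remaindering, its single equation can test a consistency condition
for every pair of variables at once. This avoids the factor $\log k$ that a
reduction from sparse constraint satisfaction~\cite{Marx} would lose in the
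exponent.

\begin{lemma}[$\star$]\label{lem:list}
\listeq{} is $W[1]$-hard parameterized by $k$. Moreover, for every fixed
$k\ge3$, a \textsc{3-Sat} formula with $r$ clauses can be transformed into an
equivalent instance with $k$ variables in $\Oh(2^{7r/(k-1)})$ time.
\end{lemma}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
We turn an instance of \listeq{} into a role program.

\step{Construction}
Let $\chi_i$ be the indicator function of $S_i$, and put
\[
C_i=2N(k+1-i)+1,\qquad F_i(y)=C_iy-y^2+\chi_i(y).
\]
The list of weights starts with $N$ copies of $C_1$. It continues, for
$i=1,\dots,k$, with the \emph{block}
\[
F_i(1)-F_i(0),\quad F_i(2)-F_i(1),\quad\dots,\quad F_i(N)-F_i(N-1),
\]
and it ends with a single $1$. The $j$th entry of block $i$ lies in
$[C_i-2j,\,C_i-2j+2]$. Since $C_i-2N=C_{i+1}$ and $C_{k+1}=1$, the whole list is
nonincreasing. This determines $H$. Put $\Lambda=H(N+1)^k$ and $U=kNC_1$.

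The roles are as follows.
\begin{itemize}
\item The \emph{leader} has variables $y_i,z_i$ for $i\le k$, the equation
$\sum_ib_iy_i=b_0$, and score $\sum_i(N+1)^{i-1}y_i$.
\item The $N$ \emph{copiers} have variables $w_i,g_i,\bar g_i,h_i,\bar h_i$ for
$i\le k$, the equations
\[
g_i+\bar g_i=Nw_i,\qquad h_i+\bar h_i=N(1-w_i),
\]
and score $\sum_i(N+1)^{i-1}(g_i+h_i)$.
\item For each $i\le k$, the $N$ \emph{$i$-readers} have variables
$r_i,\bar r_i$, the equation $r_i+\bar r_i=1$, and score $\Lambda(2i-r_i)$.
\item The single \emph{accountant} has a variable $s$ and score
$\Lambda(2k+s)$.
\end{itemize}
Write $\langle\cdot\rangle$ for the sum of an expression over all players of its
role. The links are
\[
\langle w_i\rangle=y_i,\qquad\langle g_i+h_i\rangle=Ny_i,\qquad
\langle g_i\rangle=z_i,\qquad\langle r_i\rangle=y_i\qquad(i\le k)
\]
and $s=\sum_i(C_iy_i-z_i)$. Finally, let $\Theta=\Lambda(\Gamma-k)$, where
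\[
\Gamma=2k+\sum_{i=1}^k\Bigl(2i\bigl(F_i(N)-F_i(0)\bigr)+F_i(0)\Bigr).
\]

\step{Correctness}
We first show that every valid play has $0\le y_i\le N$ and $z_i=y_i^2$. The
equations of a copier force $w_i\in\{0,1\}$ and $g_i+h_i\le N$. They also force
$g_i=0$ if $w_i=0$, and $h_i=0$ if $w_i=1$. The first link gives $y_i\le N$. By
the second link, the average score of the copiers equals the leader's score
$\sigma_0$. No copier scores less than $\sigma_0$, so each scores exactly
$\sigma_0$. Representations in base $N+1$ are unique, so every copier has
$g_i+h_i=y_i$ for all $i$. Exactly $y_i$ copiers have $w_i=1$. These have
$g_i=y_i$ and the others have $g_i=0$. The third link now gives $z_i=y_i^2$.

Conversely, every $\mathbf y\in\{0,\dots,N\}^k$ with $\sum_ib_iy_i=b_0$ extends
to a valid play. Choose the copiers' options as just described, put $z_i=y_i^2$,
let exactly $y_i$ of the $i$-readers take $r_i=1$, and put
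$s=\sum_i(C_iy_i-y_i^2)\ge0$. All options respect the bound $U$. The readers and
the accountant score at least $\Lambda>\sigma_0$.

It remains to compute the price of a valid play. In order of nondecreasing
score, the copiers come first, then the $1$-readers, and so on up to the
$k$-readers, and finally the accountant. So the $i$-readers receive the weights
of block $i$, and those with $r_i=1$ receive the first $y_i$ of these weights.
The $i$-readers therefore contribute
\[
\Lambda\Bigl(2i\bigl(F_i(N)-F_i(0)\bigr)-\bigl(F_i(y_i)-F_i(0)\bigr)\Bigr).
\]
The accountant contributes $\Lambda\bigl(2k+\sum_i(C_iy_i-y_i^2)\bigr)$, and the
copiers contribute $NC_1\sigma_0$. The terms $C_iy_i-y_i^2$ cancel, and the
price is
\[
\Lambda\Bigl(\Gamma-\sum_{i=1}^k\chi_i(y_i)\Bigr)-(H-NC_1)\,\sigma_0.
\]
We have $0\le(H-NC_1)\sigma_0<\Lambda$. So the price is at most $\Theta$ if and
only if $y_i\in S_i$ for all $i$.

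\step{Running time}
The program has $9k+1$ variables, $k+3$ roles and $4k+1$ links. By
Lemma~\ref{lem:sim}, we obtain an equivalent instance with at most $19k+11$ item
types. The numbers $q$, $U$, $H$ and all link coefficients are polynomial in $k$
and $N$. Hence we can list the items and write the cost factors in unary in
polynomial time. With Lemma~\ref{lem:list}, this proves $W[1]$-hardness.

Now fix a large $\beta$ and let $k=\lfloor(\beta-11)/19\rfloor$, so that
$k-1\ge\beta/20$. Together, the two reductions turn a formula with $r$ clauses
into an instance with at most $\beta$ types. Its size and construction time are
$\Oh(2^{c_2r/\beta})$ for a constant $c_2$ independent of $\beta$. Put
$c_1=c_0/c_2$. If $\beta\ge1/c_1$, an $\Oh(|I|^{c_1\beta})$-time algorithm would
decide the formula in $\Oh(2^{c_0r})$ time, contradicting ETH.
\end{proof}

\subsection{NP-hardness}\label{sec:np}

A warehouse inventory states how many packages of each kind there are. With this
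shorter input, a constant number of types is already hard.

\begin{theorem}\label{thm:np}
With values, cost factors and multiplicities in binary, \minEfx{} is NP-hard for
instances with at most $14$ item types.
\end{theorem}

We reduce from the following NP-hard problem~\cite{GJ}.

\problemdef{Subset Sum}
{Positive integers $s_1,\dots,s_r$ and $S$, with $S\le\sum_js_j$.}
{Question}{Is there a set $J\subseteq\{1,\dots,r\}$ with $\sum_{j\in J}s_j=S$?}

\begin{proof}[Proof (Theorem~\ref{thm:np})]
Following the idea of Nguyen and Pak~\cite{NP}, we store the numbers $s_j$ as
residues of the edges of a convex lattice path. Each weight then selects one
edge.

\step{Construction}
Let $\pi_j=1+s_1+\dots+s_j$ for $0\le j\le r$, and let $Q=1+\prod_j\pi_j$. Then
$Q>\pi_r$, and every $\pi_j$ is invertible modulo $Q$. Put $x_0=1$ and
$x_1=\pi_1$. For $j=1,\dots,r-1$, choose $c_j\in\{3,\dots,Q+2\}$ such that
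\[
x_{j+1}:=c_jx_j-x_{j-1}\equiv\pi_{j+1}\pmod Q.
\]
This is possible because $x_j\equiv\pi_j$ is invertible. Put $y_r=1$,
$y_{r-1}=2$, and $y_{j-1}=c_jy_j-y_{j+1}$ for $j=r-1,\dots,1$. By induction,
\begin{equation}\label{eq:double}
x_j\ge2x_{j-1}>0\qquad\text{and}\qquad y_{j-1}\ge2y_j>0\qquad(1\le j\le r).
\end{equation}
The points $P_j=(x_j,y_j)$ satisfy $P_{j-1}+P_{j+1}=c_jP_j$. So any two
consecutive points generate the same lattice $\mathcal L$. With
$D=x_1y_0-y_1>0$, this lattice is also generated by $P_0=(1,y_0)$ and
$x_1P_0-P_1=(0,D)$. Hence $\mathcal L=\{(x,y)\in\ZZ^2:D\mid y_0x-y\}$. Put
\[
T=S+\sum_{j=1}^rx_{j-1},\qquad Z=y_0\prod_{j=1}^r(y_{j-1}-y_j),\qquad
\omega_j=Z\cdot\frac{x_j-x_{j-1}}{y_{j-1}-y_j},
\]
and let $\varphi_j(x,y)=Zx+\omega_jy$. Then $\varphi_j(P_{j-1})=\varphi_j(P_j)$.

The leader has no variables and scores $0$. There are $r$ \emph{choosers} with
variables $x',y',w$. Writing $x=x'+1$ and $y=y'+1$, their equation is
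$y_0x-y=Dw$ and their score is $y$. One \emph{accountant} has a variable $s$ and
score $Z(T+Qs)$. The only link says that the choosers' values of $x$ sum to
$T+Qs$. The weights are $\omega_1,\dots,\omega_r$ in nonincreasing order,
followed by $1$. Let $U=3ry_0x_r$ and $\Theta=\sum_j\varphi_j(P_j)$. All numbers
have polynomially many bits, and Lemma~\ref{lem:sim} yields at most
$4+6+2+2=14$ item types.

\step{Correctness}
We claim that, among the points of $\mathcal L$ with positive coordinates,
$\varphi_j$ is minimized exactly at $P_{j-1}$ and $P_j$. Write such a point as
$aP_{j-1}+bP_j$ with $a,b\in\ZZ$. Its value $(a+b)\varphi_j(P_j)$ is positive,
so $a+b\ge1$. Suppose that $a+b=1$. By \eqref{eq:double}, $a\ge2$ would make the
first coordinate nonpositive, and $b\ge2$ would do the same to the second. This
proves the claim.

All scores are nonnegative, so every play that satisfies the link is valid. In
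such a play, each chooser has $y\le y_0x\le Zx\le Z(T+Qs)$, so the accountant
receives weight $1$. The price is therefore $\sum_j\varphi_j(P'_j)$, where
$P'_j$ is the point of the chooser who receives weight $\omega_j$. By the
rearrangement inequality, no other matching of the choosers to these weights
gives a smaller sum.

($\Rightarrow$) Let $J$ be a solution. Chooser $j$ picks $P_j$ if $j\in J$, and
$P_{j-1}$ otherwise. The difference $x_j-x_{j-1}$ is positive and congruent to
$s_j<Q$, so it equals $s_j$ plus a nonnegative multiple of $Q$. Hence the link
holds for some $s\in\NN$. All options respect $U$, and the price is at most
$\Theta$.

($\Leftarrow$) In a valid play of price at most $\Theta$, the claim gives
$P'_j\in\{P_{j-1},P_j\}$ for all $j$. Let $J=\{j:P'_j=P_j\}$. The link yields
$\sum_{j\in J}s_j\equiv S\pmod Q$. Both sides lie in $[0,Q)$, so they are equal.
\end{proof}

\subsection{Approximation}

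\begin{theorem}\label{thm:approx}
Given an instance of \minEfx{} with listed items of $\beta$ types and a rational
$\eps>0$, an EFx allocation of cost at most $1+\eps$ times the optimum can be
computed in $f(\beta,\eps)\cdot|I|^{\Oh(1)}$ time, for a computable function
$f$. With binary multiplicities, the running time is polynomial for fixed
$\beta$ and $\eps$.
\end{theorem}

Rounding the item values could destroy EFx, so we round the threshold instead.
We keep the EFx condition exact for bundles with few items, and we repair the
other bundles afterwards. The following consequence of~\cite{GR,FT} serves as a
subroutine.

\begin{lemma}[$\star$]\label{lem:tool}
Suppose we are given $J$ \emph{labels}, each with $\Oh(\beta)$ linear
inequalities that the count vector of a bundle with this label must satisfy.
Suppose we are also given linear constraints on the numbers of bundles with each
label and on their total count vectors. A partition of $M$ into a prescribed
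number of labeled bundles meeting all constraints can be found, or shown not to
exist, in time $(2+\log m)^{g(\beta,J)}$ times a polynomial in the input length,
for a computable function $g$.
\end{lemma}

For every $a$, the ratio $(2+\log m)^a/m$ is bounded by a function of $a$. So
this running time is FPT in $\beta+J$ for listed items. For binary
multiplicities, it is polynomial when $\beta$ and $J$ are fixed.

We may assume that all values are positive. Indeed, deleting the items of value
$0$ preserves EFx and the cost, and so does adding them to a least valuable
bundle. If now $m\le n$, then EFx forces the items into separate bundles, and
sorting solves the problem. So let $m>n$. Then no EFx allocation has an empty
bundle. We also assume that $1/\eps$ is a positive integer. By the \emph{cost of
a partition} we mean the cost of its cheapest assignment to the agents.

\begin{definition}
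A \emph{candidate} is the value of a nonempty set of at most $1/\eps$ items, or
a number $\lceil(1+\eps)^i\rceil\le v(M)$ with $i\in\NN$. Given a candidate $t$,
a bundle is \emph{low} if its value is at most $(1+\eps)^2t$. A partition into
$n$ bundles is \emph{$t$-relaxed} if every bundle has value at least $t$, and
every bundle $X$ that is not low has $v^-(X)\le t$.
\end{definition}

There are at most $(\beta+1)^{1/\eps}+\Oh(\eps^{-1}\log v(M))$ candidates.

\begin{lemma}\label{lem:relax}
Every EFx allocation is $t$-relaxed for some candidate $t$.
\end{lemma}

\begin{proof}
Let $t^*\ge1$ be the least bundle value, and let $t$ be the largest candidate
with $t\le t^*$. Since $t^*$ is an integer, $t^*\le(1+\eps)t$. Consider a bundle
$X$. If $|X|\le1/\eps+1$, then $v^-(X)$ is zero or a candidate. It is at most
$t^*$, and hence at most $t$. Otherwise, the least valuable item of $X$ is worth
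at most $\eps v^-(X)$. Then $v(X)\le(1+\eps)t^*$, so $X$ is low.
\end{proof}

\begin{lemma}\label{lem:search}
For a given candidate $t$, if a $t$-relaxed partition of cost $c^*$ exists, then
one of cost at most $(1+4\eps)c^*$ can be found within the time bounds of
Theorem~\ref{thm:approx}.
\end{lemma}

\begin{proof}
Let $G(h)$ be the sum of the $h$ smallest cost factors. For a partition, let
$h(\lambda)$ be the number of bundles of value greater than $\lambda$. Its cost
is $\int_0^\infty G(h(\lambda))\,d\lambda$. In a $t$-relaxed partition, every
bundle with at least two items has value at most $4t$. So for $\lambda\ge4t$,
the number $h(\lambda)$ counts the items of value greater than $\lambda$. For
$\lambda<t$ it equals $n$. Thus only the integral over $[t,4t]$ depends on the
partition.

\step{Construction}
Put $\lambda_i=(1+i\eps)t$ for $0\le i<3/\eps$, and let
\[
\mathcal H=\bigl\{\max\{h\le n:G(h)\le j\eps G(n)\}\;:\;j=0,\dots,1/\eps\bigr\}.
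\]
For every choice of numbers $h_i\in\mathcal H$, use Lemma~\ref{lem:tool} to look
for a $t$-relaxed partition with $h(\lambda_i)\le h_i$ for all $i$. Each label
requires value at least $t$ and specifies which of the $\lambda_i$ the value
exceeds. It also specifies either that the bundle is low, or a type $i'$ such
that it is an $i'$-bundle with $v^-\le t$. The numbers of labels and of choices
depend only on $\beta$ and $\eps$. Return the cheapest partition found.

\step{Correctness}
Let $h^*$ belong to the partition of cost $c^*$. One of the choices has
$h_i\ge h^*(\lambda_i)$ and $G(h_i)\le G(h^*(\lambda_i))+\eps G(n)$ for all $i$.
For this choice the search succeeds. Since $h$ and $h^*$ are nonincreasing, the
partition found satisfies
\begin{align*}
\int_t^{4t}G(h(\lambda))\,d\lambda\le\eps t\sum_iG(h_i)
&\le3\eps tG(n)+\eps t\sum_iG(h^*(\lambda_i))\\
&\le4\eps tG(n)+\int_t^{4t}G(h^*(\lambda))\,d\lambda.
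\end{align*}
The lemma follows because $c^*\ge tG(n)$.
\end{proof}

\begin{lemma}\label{lem:repair}
A $t$-relaxed partition of cost $c$ can be turned into an EFx allocation of cost
at most $(1+\eps)^2c$ within the time bounds of Theorem~\ref{thm:approx}.
\end{lemma}

\begin{proof}
If no bundle is low, then $t$ is a threshold and we are done. Otherwise, let
$M'$ be the union of the $n'\ge1$ low bundles.

\step{Construction}
By binary search with Lemma~\ref{lem:tool}, find the largest $t'$ such that $M'$
splits into $n'$ bundles of value at least $t'$. Then
$t\le t'\le v(M')/n'\le(1+\eps)^2t$. Among these splits, consider one with the
least sum of squared bundle values. If it had bundles with $v^-(X)>v(Y)$, moving
the least valuable item of $X$ to $Y$ would lower this sum and keep both values
at least $t'$. So this split is EFx. Its least bundle value is $t'$, by
maximality. Hence $M'$ has a split with threshold $t'$, and
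Lemma~\ref{lem:tool} finds one. Replace the low bundles by its bundles.

\step{Correctness}
Every retained bundle $X$ has $v^-(X)\le t\le t'\le(1+\eps)^2t<v(X)$. So $t'$ is
a threshold for the entire partition, which is therefore EFx. Let $\alpha'$ be
the sum of the factors of the agents who held low bundles. They paid at least
$t\alpha'$. A uniformly random assignment of the new bundles to them has
expected cost $\alpha'v(M')/n'\le(1+\eps)^2t\alpha'$, and the cheapest
assignment costs no more.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:approx})]
For every candidate, run the search of Lemma~\ref{lem:search} and apply
Lemma~\ref{lem:repair} to its result, if there is one. Return the cheapest
allocation obtained. By Lemma~\ref{lem:relax}, its cost is at most
$(1+4\eps)(1+\eps)^2\le1+19\eps$ times the optimum. Rescaling $\eps$ completes
the proof.
\end{proof}

\section{Few Cost Factors}

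Both of our reductions use many distinct cost factors. If the agents fall into a
few delivery zones, known tools give exact algorithms in two cases.

\begin{theorem}\label{thm:few}
Let $\tau$ be the number of distinct cost factors.
\begin{enumerate}
\item With items listed and values in unary, \minEfx{} is FPT in $\beta+\tau$.
\item With values and multiplicities in binary, it is solvable in polynomial
time for fixed $\beta$ and $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, try every threshold $t\in\{0,\dots,v(M)\}$. Apply
Lemma~\ref{lem:tool} with one label for each cost factor and each
$i\in\{0,\dots,\beta\}$, describing the $i$-bundles with $v^-\le t\le v$. The
number of agents per factor and the budget are linear constraints. Binary search
on the budget finds the optimum.

For the second claim, we use the parity argument of Eisenbrand and
Shmonin~\cite{ES}. Take an optimal allocation that minimizes the sum of the
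squared Euclidean norms of its count vectors. Group the agents by their cost
factor, by the index $i$ for which they hold an $i$-bundle, and by their count
vector modulo $2$. Suppose two agents in one group had different vectors. Giving
both the average vector would preserve the threshold and the cost and would
lower the sum. So each of the $s=\tau(\beta+1)2^\beta$ groups uses at most one
vector. Try all of the at most $(n+1)^s$ choices of group sizes. For each, the
vectors of the nonempty groups and the threshold are found by an integer linear
program with at most $s\beta+1$ variables, which is solvable in polynomial
time~\cite{Lenstra}.
\end{proof}

\section{Discussion}

For identical additive valuations with binary values and cost factors, we have
shown under ETH that the best exponent for \minEfx{} is $\Theta(\beta)$. Paying
a factor $1+\eps$ in cost removes $\beta$ from the exponent.

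Theorem~\ref{thm:main} uses both large values and many cost factors, while the
first part of Theorem~\ref{thm:few} excludes both. We do not know whether
excluding only one of them gives fixed-parameter tractability. For unary values,
a lower bound would need a new idea, because the threshold can then no longer
carry $k$ numbers of polynomial size.

We have not optimized the constant $14$ in Theorem~\ref{thm:np}, and we leave
open the least number of types that is hard. Finally, the function $f$ in
Theorem~\ref{thm:approx} grows far too quickly for practical use, and a scheme
with a moderate dependence on $\beta$ and $\eps$ would be valuable.

\begin{thebibliography}{99}\small
\bibitem{BKKN} R.~Bredereck, A.~Kaczmarczyk, D.~Knop, and R.~Niedermeier.
High-multiplicity fair allocation: Lenstra empowered by $N$-fold integer
programming. In \emph{EC}, 2019.
\bibitem{CKMPSW} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia,
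N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare.
\emph{ACM Trans. Econ. Comput.}, 7(3), 2019.
\bibitem{Cygan} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx,
M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}.
Springer, 2015.
\bibitem{Deltl} E.~Deltl. Minimizing the cost of EFx allocations.
arXiv:2601.11372, 2026.
\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer
cones. \emph{Oper. Res. Lett.}, 34(5):564--568, 2006.
\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous
Diophantine approximation in combinatorial optimization. \emph{Combinatorica},
7(1):49--65, 1987.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}.
Freeman, 1979.
\bibitem{GR} M.~X. Goemans and T.~Rothvoss. Polynomiality for bin packing with a
constant number of item types. \emph{J. ACM}, 67(6), 2020. arXiv:1307.5108.
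\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have
strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4):512--530,
2001.
\bibitem{JOP} K.~Jansen, F.~Ohnesorge, and L.~Pirotton. A tight
double-exponential lower bound for high-multiplicity bin packing. 2026.
\bibitem{JOS} K.~Jansen, F.~Ohnesorge, and B.~Schumacher. A constructive FPT
algorithm for integer cone optimization with convex costs. arXiv:2609.31328,
2026.
\bibitem{KK} T.~Koana and S.~Kumabe. High-multiplicity bin packing is FPT.
arXiv:2609.16923, 2026.
\bibitem{KZ} M.~Kouteck\'y and J.~Zink. Complexity of scheduling few types of
jobs on related and unrelated machines. \emph{J. Sched.}, 28(1):139--156, 2025.
\bibitem{Lenstra} H.~W. Lenstra, Jr. Integer programming with a fixed number of
variables. \emph{Math. Oper. Res.}, 8(4):538--548, 1983.
\bibitem{Marx} D.~Marx. Can you beat treewidth? \emph{Theory Comput.},
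6:85--112, 2010.
\bibitem{NP} D.~Nguyen and I.~Pak. Short Presburger arithmetic is hard. In
\emph{FOCS}, 2017. arXiv:1708.08179.
\bibitem{NE} T.~T. Nguyen and K.~Elbassioni. Maximizing $p$-mean social welfare
in the high-multiplicity setting: Few agent types and few item types.
arXiv:2610.04417, 2026.
\bibitem{PR} B.~Plaut and T.~Roughgarden. Almost envy-freeness with general
valuations. \emph{SIAM J. Discrete Math.}, 34(2):1039--1068, 2020.
\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring
exponential time. In \emph{STOC}, 1973.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:list}}

Both claims go through the following labeling problem. We are given a graph on
the nodes $1,\dots,k-1$ with edge set $E\ne\emptyset$. Edge $e$ is to receive a
label from $\{0,\dots,D_e-1\}$, and each node has a list of permitted labelings
of its incident edges. We ask for a labeling of all edges that every node
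permits. Let $\Delta=\max_i\prod_{e\ni i}D_e$.

\step{Construction}
Assign the first $|E|$ primes to the edges. Let $q_e$ be the least power of the
prime of $e$ with $q_e\ge D_e$, and put $N_i=\prod_{e\ni i}q_e$. Then $N_i$ is
at most $\Delta$ times a function of $k$. By the Chinese remainder theorem, each
labeling permitted by node $i$ is represented by a unique $y\in[0,N_i)$ whose
residue modulo $q_e$ is the label of $e$, for all $e\ni i$. Let $S_i$ be the set
of these numbers. Put $T=|E|\max_iN_i$, $N=2T$ and $S_k=\{0,\dots,N\}$. The
equation is
\[
\sum_{e=\{i,j\}\in E,\ i<j}\frac{y_i-y_j}{q_e}=y_k-T,
\]
multiplied by $P=\prod_eq_e$ to clear the denominators. Its coefficients have
$\Oh(k\log N)$ bits.

\step{Correctness}
The left side has absolute value at most $T$. So a suitable $y_k$ exists exactly
when the left side is an integer. If it is, multiplying it by $P/q_e$ shows that
$q_e$ divides $(y_i-y_j)P/q_e$. As $q_e$ and $P/q_e$ are coprime, $q_e$ divides
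$y_i-y_j$. Conversely, these divisibilities make the left side an integer. They
say precisely that the two ends of every edge agree on its label.

\step{$W[1]$-hardness}
In \textsc{Grid Tiling}, every cell of a $\kappa\times\kappa$ grid has a set of
pairs from $\{0,\dots,D-1\}^2$. One must pick a pair for each cell so that
vertical neighbors agree in the first coordinate and horizontal neighbors agree
in the second. This problem is $W[1]$-hard in
$\kappa$~\cite[Chapter~14]{Cygan}. It is the labeling problem on the grid graph
in which a pair puts its first coordinate on the incident vertical edges and its
second coordinate on the horizontal ones. Here $k=\kappa^2+1$ and
$\Delta\le D^4$, so we have a parameterized reduction.

\step{Reduction from 3-Sat}
Split the clauses into groups $1,\dots,k-1$ of at most $\lceil r/(k-1)\rceil$
clauses each, and take the complete graph on the groups. For $i<j$, a label of
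$\{i,j\}$ is a truth assignment to the variables that occur in groups $i$ and
$j$ but in no group between them. Node $i$ permits the labelings induced by the
satisfying assignments of its group. The edges carrying a given variable form a
path through all groups that contain it. So a permitted labeling exists if and
only if the formula is satisfiable.

A group has at most $3\lceil r/(k-1)\rceil$ variables, and each of them is
carried by at most two incident edges. Hence
$\Delta\le2^{6\lceil r/(k-1)\rceil}$. For fixed $k$, the whole construction
takes $2^{6r/(k-1)}r^{\Oh(1)}=\Oh(2^{7r/(k-1)})$ time. \qed

\subsection{Proof of Lemma~\ref{lem:tool}}

We use two known results. Here $\mathrm{enc}$ is the bit length of a description
by linear inequalities.

\begin{theorem}[Goemans and Rothvoss~\cite{GR}]\label{thm:GR}
Given rational polytopes $P,Q\subseteq\mathbb R^d$, one can find a nonnegative
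integer combination of points of $P\cap\ZZ^d$ that lies in $Q$, or decide that
none exists, in $\mathrm{enc}(P)^{2^{\Oh(d)}}\cdot\mathrm{enc}(Q)^{\Oh(1)}$
time.
\end{theorem}

\begin{theorem}[Frank and Tardos~\cite{FT}]\label{thm:FT}
Given $\mathbf w\in\mathbb Q^d$ and an integer $m\ge1$, one can compute in
polynomial time a vector $\bar{\mathbf w}\in\ZZ^d$ with
$\|\bar{\mathbf w}\|_\infty\le2^{\Oh(d^3)}m^{\Oh(d^2)}$ such that
$\mathbf w\cdot\mathbf z$ and $\bar{\mathbf w}\cdot\mathbf z$ have the same sign
for all $\mathbf z\in\ZZ^d\cap[-m,m]^d$.
\end{theorem}

Count vectors lie in $\{0,\dots,m\}^\beta$. Apply Theorem~\ref{thm:FT} to each
inequality of each label, including its right-hand side. Label $j$ is then
described by a system $A_j\mathbf z\le\mathbf b_j$ whose entries have
$\Oh(\beta^3+\beta^2\log m)$ bits. Let $P\subseteq\mathbb R^{J(\beta+1)}$
consist of the points $(e_1,\mathbf z_1,\dots,e_J,\mathbf z_J)$ with
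\[
\sum_je_j=1,\qquad e_j\ge0,\qquad
\mathbf 0\le\mathbf z_j\le me_j\mathbf 1,\qquad
A_j\mathbf z_j\le e_j\mathbf b_j.
\]
The integer points of $P$ are exactly the labeled count vectors. A sum of such
points records, for each label, the number of bundles and their total count
vector. Let $Q$ consist of the nonnegative points for which $\sum_je_j$ is the
prescribed number of bundles, $\sum_j\mathbf z_j$ is the count vector of $M$,
and the given constraints hold. Since
$\mathrm{enc}(P)\le(\beta+J)^{\Oh(1)}(2+\log m)$, Theorem~\ref{thm:GR} gives the
claimed running time. \qed

\end{document}
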